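\documentclass[10pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\im}{\mathrm{j}}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{propo}{\textbf{Proposition}}

\begin{document}
\title{Consensus on the average with an order-preserving time-varying delay:\\ a product formula and the exact margin on the average delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear consensus protocols on fixed directed graphs that start from a constant history and are affected by one time-varying delay, common to all agents. The delay may be discontinuous and unbounded. We assume only that it is order-preserving, i.e., that newer data are never replaced by older data. We prove that the state at any given time equals that of a sample-and-hold execution with the same duration and the same time-averaged delay, whose sampling intervals do not depend on the network. This gives the exact margin on the \emph{average} delay for every matrix whose delay-free dynamics converge, and shows that periodic sampling is the worst case. For consensus on the average with storage variables, an average delay below $1/(2d)$ is tolerated by every strongly connected graph with degrees at most $d$, if the tuning parameter is small. Every delay with a larger average and a finite mean square destabilizes one such graph for all positive values of the parameter. We also determine exactly how much an order-preserving delay can speed up convergence.
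\end{abstract}

\section{Introduction}

Agents that run a consensus algorithm over a real network act on old data, and the age of these data changes with sampling, queueing and packet losses. Stability conditions for time-varying delays usually bound the largest delay. If losses are random there is no largest delay, and such conditions say nothing. Communication networks are instead commonly designed to minimize the time average of the delay, called the average \emph{age of information} \cite{kaul}. It is thus natural to ask whether this average decides the stability of a consensus algorithm, and with which threshold.

In \cite{olfati} the exact margin for a constant delay was found for undirected graphs. In \cite{fgs,cai} each agent was given a storage variable, so that the average of the initial states can be recovered in directed graphs that are not balanced.

In \cite{zsf}, which is our starting point, Zareh, Seatzu and Franceschelli stated such a protocol in continuous time and computed its margin for a constant delay common to all agents. They observed numerically that a delay can speed up convergence, and left time-varying delays open.

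In \cite{myshkis,yorke} the sharp bound $3/2$ on the product of gain and largest delay was proved for a real scalar equation; see \cite{stav} for measurable parameters. In \cite{bliman} it was used to obtain the exact margin on the largest delay for undirected graphs with a common time-varying delay.

In \cite{krisztin,bernard} sharp conditions were given for scalar equations in terms of a mean of several delays that act simultaneously. Averages over time appear in sufficient conditions that allow occasional large delays \cite{mazenc}, and in complexity bounds for gradient methods that discard some stale updates \cite{cohen}. These results do not give an exact threshold on the time average.

In \cite{moradian} the matrices whose convergence can be accelerated by a constant delay were characterized, and the gain in rate was shown to be at most a factor $e$.

In this paper we consider a common delay $\tau(t)$ such that $t-\tau(t)$ is nondecreasing. This is the case whenever outdated packets are discarded. Our tool is that the solution, seen as a function of an eigenvalue of the network, has only real zeros. For a discretized delay this is an instance of the theorem of Chudnovsky and Seymour \cite{cs} on independence polynomials of claw-free graphs, and for proportional delays it is classical \cite{morris}. The passage from real zeros to products and growth bounds is that of the Laguerre--P\'olya theory \cite{levin}. To our knowledge the following consequences are new. All of them concern fixed graphs, constant initial histories and common order-preserving delays.

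\begin{itemize}
\item A product formula reduces any such delay to sample-and-hold, for all matrices at once (Theorem~\ref{th:product}).
\item If the delay-free dynamics converge, the exact margin on the average delay is the minimum of $-\Re\lambda/|\lambda|^2$ over the non-null eigenvalues (Theorem~\ref{th:margin}). Without order preservation the margin is zero (Proposition~\ref{pr:order}).
\item For each individual delay with finite mean square, the average delay alone decides whether the protocol of \cite{zsf} can be tuned to work on every strongly connected graph with degrees at most $d$. The threshold is $1/(2d)$; the case of equality is not decided (Theorem~\ref{th:degree}).
\item We find the best convergence rate that a delay can produce, for a given matrix and for all real spectra in a given interval (Theorems~\ref{th:speed} and~\ref{th:interval}).
\end{itemize}

Section~\ref{sec:prel} fixes the notation and Section~\ref{sec:protocol} describes the protocol and the delay model. Section~\ref{sec:conv} proves the product formula and the stability results, and Section~\ref{sec:speed} deals with convergence speed. Section~\ref{sec:example} gives examples and Section~\ref{sec:concl} concludes.

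\section{Preliminaries}\label{sec:prel}

Let $\mathcal{G}$ be a directed graph with $n\geq2$ nodes and no self-loops. Its adjacency matrix $A$ has $a_{ij}=1$ if node $i$ receives data from node $j$, and $a_{ij}=0$ otherwise. The row sums of $A$ are the in-degrees and its column sums are the out-degrees. We collect them in diagonal matrices $D_{in}$ and $D_{out}$, and set $\mathcal{L}_{in}=D_{in}-A$ and $\mathcal{L}_{out}=D_{out}-A$. Thus $\mathcal{L}_{in}\mathbf{1}=\mathbf{0}$ and $\mathbf{1}^T\mathcal{L}_{out}=\mathbf{0}^T$.

If all in-degrees and out-degrees are at most $d$, Gershgorin's theorem places every eigenvalue $\lambda$ of $-\mathcal{L}_{in}$ and of $-\mathcal{L}_{out}$ in the disc $|\lambda+d|\leq d$, that is,
\begin{equation}\label{gersh}
|\lambda|^2\leq -2d\,\Re\lambda .
\end{equation}
If $\mathcal{G}$ is strongly connected, zero is a simple eigenvalue of both Laplacians.

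We call a real square matrix $M\neq0$ \emph{convergent} if its non-null eigenvalues have negative real part and its null eigenvalue, if any, is semi-simple. Then $e^{tM}$ tends to the spectral projector $\Pi$ onto the kernel of $M$. The imaginary unit is denoted by $\im$, and $\|\cdot\|$ is the spectral norm.

\section{Consensus on the average protocol}\label{sec:protocol}

In the protocol of \cite{zsf} agent $i$ has a state $x_i$ and a storage variable $z_i$. Without delay, the vector $y=[x^T\ z^T]^T$ evolves as $\dot y=M(\varepsilon)y$, where $\varepsilon>0$ is a tuning parameter and
\begin{equation}\label{M}
M(\varepsilon)=\begin{bmatrix}-\mathcal{L}_{in}&\varepsilon I\\ \mathcal{L}_{in}&-\mathcal{L}_{out}-\varepsilon I\end{bmatrix}.
\end{equation}
We use the following result, which adapts \cite{cai} to continuous time.

\begin{propo}[{\cite[Proposition 1]{zsf}}]\label{pr:eps}
If $\mathcal{G}$ is strongly connected, then for all sufficiently small $\varepsilon>0$ zero is a simple eigenvalue of $M(\varepsilon)$ and all other eigenvalues have negative real part.
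\end{propo}

The right and left null vectors of $M(\varepsilon)$ are $[\mathbf{1}^T\ \mathbf{0}^T]^T$ and $[\mathbf{1}^T\ \mathbf{1}^T]$. Hence, for such $\varepsilon$ and $z(0)=\mathbf{0}$, convergence of $y(t)$ to $\Pi y(0)$ means that $x(t)\to(\mathbf{1}^Tx(0)/n)\mathbf{1}$ and $z(t)\to\mathbf{0}$. This is consensus on the average.

We study the delayed system
\begin{equation}\label{sys}
\dot y(t)=M\,y(t-\tau(t)),\qquad y(t)=y_0\quad\text{for }t\leq0,
\end{equation}
for a general matrix $M$. It includes the protocol above, for $M=M(\varepsilon)$, and the standard consensus protocol, for $M=-\mathcal{L}_{in}$. Since the history is constant, we may replace $\tau(t)$ by $\min\{\tau(t),t\}$. We therefore assume $0\leq\tau(t)\leq t$ throughout.

Let $g(t)=t-\tau(t)$ be the time stamp of the data in use. We call the delay \emph{order-preserving} if $g$ is nondecreasing. The cumulated delay and the average delay are
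$$H(T)=\int_0^T\tau(t)\,dt,\qquad \bar\tau=\limsup_{T\to\infty}\frac{H(T)}{T}.$$
A \emph{hold} of length $s$ is an interval $[t_0,t_0+s)$ on which $g(t)=t_0$. It multiplies the state by $I+sM$ and adds $s^2/2$ to $H$. Periodic sampling is a sequence of holds of equal length.

The discrete-time iteration $y_{k+1}=y_k+My_{k-\tau_k}$ is also a case of \eqref{sys}, with $g(t)=k-\tau_k$ on $[k,k+1)$. Its average delay in the above sense is the average of $\tau_k$ plus $1/2$.

By Picard iteration, the solution of \eqref{sys} is $y(t)=\Phi_t(M)y_0$, where
\begin{equation}\label{series}
\Phi_t(\lambda)=\sum_{k\geq0}c_k(t)\lambda^k,\qquad c_0=1,\qquad c_{k+1}(t)=\int_0^tc_k(g(u))\,du .
\end{equation}
Since $0\leq c_k(t)\leq t^k/k!$, the function $\Phi_t$ is entire. If $\ell^TM=\lambda\ell^T$, then $\ell^Ty(t)=\Phi_t(\lambda)\,\ell^Ty_0$.

\section{Convergence properties}\label{sec:conv}

We begin with a discrete statement. The polynomial $P_k$ below is the independence polynomial, at activity $h\lambda$, of the graph on $\{0,\ldots,k-1\}$ in which $i<l$ are adjacent when $i\geq g_l$. This graph is claw-free, so the statement follows from \cite{cs}. We give a direct proof.

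\begin{propo}\label{pr:roots}
Let $h>0$ and let $g_0\leq g_1\leq\cdots$ be integers with $0\leq g_k\leq k$. Define
$$P_0=1,\qquad P_{k+1}(\lambda)=P_k(\lambda)+h\lambda P_{g_k}(\lambda).$$
Then all zeros of every $P_k$ are real and negative.
\end{propo}

\noindent\textit{Proof}: The coefficients are nonnegative and $P_k(0)=1$, so there are no zeros in $[0,\infty)$. By conjugation it suffices to consider $\lambda\neq0$ with argument $\theta\in(0,\pi)$. We show by induction that $P_0(\lambda),\ldots,P_k(\lambda)$ are non-null and have arguments that can be chosen to satisfy
$$\phi_0\leq\phi_1\leq\cdots\leq\phi_k\leq\phi_{g_k}+\theta .$$
This is clear for $k=0$. If it holds for $k$, then $h\lambda P_{g_k}(\lambda)$ has argument $\phi_{g_k}+\theta\in[\phi_k,\phi_k+\theta]$. Two non-null numbers whose arguments differ by less than $\pi$ have a non-null sum, with an argument between theirs. Thus $P_{k+1}(\lambda)\neq0$, and we can choose $\phi_{k+1}\in[\phi_k,\phi_{g_k}+\theta]$. Finally, $g_k\leq g_{k+1}\leq k+1$ gives $\phi_{g_k}\leq\phi_{g_{k+1}}$, which completes the induction. \hfill$\square$

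\medskip
We can now prove the main result.

\begin{theorem}\label{th:product}
Let the delay be order-preserving and let $T>0$. There exist numbers $s_0,s_1,s_2,\ldots\geq0$, which depend only on $T$ and on the delay, such that for every square matrix $M$, real or complex,
\begin{equation}\label{product}
\Phi_T(M)=e^{s_0M}\prod_{k\geq1}(I+s_kM).
\end{equation}
They satisfy
\begin{equation}\label{moments}
\sum_{k\geq0}s_k=T,\qquad \sum_{k\geq1}s_k^2=2H(T),\qquad \sum_{k\geq1}s_k^3\leq\frac92\int_0^T\tau(t)^2\,dt .
\end{equation}
In particular, for every complex $\lambda$,
\begin{equation}\label{bound}
|\Phi_T(\lambda)|\leq\exp\left(T\,\Re\lambda+H(T)\,|\lambda|^2\right).
\end{equation}
\end{theorem}

\noindent\textit{Proof}: We first discretize the delay. Let $h=T/N$ and $g_k=\lfloor g(kh)/h\rfloor$, and set $g^N(t)=hg_k$ on $[kh,(k+1)h)$. Let $\Phi^N_t$ and $c^N_k$ be given by \eqref{series} with $g^N$ in place of $g$. Then $\Phi^N_{kh}$ is the polynomial $P_k$ of Proposition~\ref{pr:roots}.

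As $N\to\infty$, $g^N(t)\to g(t)$ at every continuity point of the monotone function $g$, hence almost everywhere. With suprema taken over $[0,T]$,
$$\sup|c^N_{k+1}-c_{k+1}|\leq T\sup|c^N_k-c_k|+\int_0^T\left|c_k(g^N(u))-c_k(g(u))\right|du .$$
Since $c_k$ is continuous, induction on $k$ shows that $c^N_k\to c_k$ uniformly. The bound $c_k^N(T)\leq T^k/k!$ then gives $\Phi^N_T(\lambda)\to\Phi_T(\lambda)$ for every $\lambda$.

By Proposition~\ref{pr:roots} we can write $\Phi^N_T(\lambda)=\prod_{k\geq1}(1+s^N_k\lambda)$, where $s^N_1\geq s^N_2\geq\cdots\geq0$ and finitely many terms are non-null. The linear coefficient gives $\sum_ks^N_k=T$, so that $s^N_k\leq T/k$. Along a subsequence, $s^N_k\to s_k$ for every $k\geq1$, and $\sum_{k\geq1}s_k\leq T$ by Fatou's lemma. Now
$$\Phi^N_T(\lambda)=e^{T\lambda}\prod_{k\geq1}(1+s^N_k\lambda)e^{-s^N_k\lambda}.$$
For fixed $\lambda$ the $k$-th factor is $1+O(k^{-2})$ uniformly in $N$, so we may pass to the limit in each factor. With $s_0=T-\sum_{k\geq1}s_k$ we obtain \eqref{product} for scalars, together with the first identity in \eqref{moments}. The product converges uniformly on compact sets, so \eqref{product} holds for matrices too.

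Next we compute the other two sums. If $|\lambda|T<\ln2$, then $|\Phi_t(\lambda)-1|<1$ for $t\leq T$, and the delay equation gives
$$\ln\Phi_t(\lambda)=\lambda\int_0^t\exp\left(\ln\Phi_{g(u)}(\lambda)-\ln\Phi_u(\lambda)\right)du .$$
Comparing powers of $\lambda$ we find $\ln\Phi_t(\lambda)=t\lambda-H(t)\lambda^2+K(t)\lambda^3+O(\lambda^4)$, where
$$K(T)=\int_0^T\left(\frac{\tau(t)^2}{2}+\int_{g(t)}^t\tau(u)\,du\right)dt .$$
The logarithm of \eqref{product} then shows that $\sum_{k\geq1}s_k^2=2H(T)$ and $\sum_{k\geq1}s_k^3=3K(T)$.

Let $\sigma(u)$ be the measure of the set $\{t\in[u,T]:g(t)\leq u\}$. By Fubini's theorem, $K(T)=\int_0^T(\tau^2/2+\tau\sigma)$. Since $g$ is nondecreasing, $\int_0^T\sigma^2$ is twice the measure of the set of triples $(u,t,t')$ with $g(t')\leq u\leq t\leq t'\leq T$. Integrating first in $(u,t)$ gives $\int_0^T\sigma^2=\int_0^T\tau^2$. By the Cauchy--Schwarz inequality $K(T)\leq\frac32\int_0^T\tau^2$, which completes \eqref{moments}.

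Finally, for $s\geq0$,
$$|1+s\lambda|^2=1+2s\,\Re\lambda+s^2|\lambda|^2\leq\exp\left(2s\,\Re\lambda+s^2|\lambda|^2\right).$$
Multiplying these inequalities and using \eqref{moments} gives \eqref{bound}. \hfill$\square$

\medskip
In words, the state at time $T$ is the one produced by a delay-free interval of length $s_0$ and by holds of lengths $s_1,s_2,\ldots$. This execution has the same duration and the same cumulated delay as the original one. The lengths change with $T$, but they are the same for all networks.

\begin{theorem}\label{th:margin}
Let $M$ be convergent, with non-null eigenvalues $\lambda_i$, and let
\begin{equation}\label{taua}
\tau_a(M)=\min_i\frac{-\Re\lambda_i}{|\lambda_i|^2}.
\end{equation}
\begin{itemize}
\item[(i)] For every order-preserving delay with $\bar\tau<\tau_a(M)$, the solution of \eqref{sys} converges exponentially to $\Pi y_0$. More precisely,
$$\limsup_{t\to\infty}\frac1t\ln\|\Phi_t(M)-\Pi\|\leq\max_i\left(\Re\lambda_i+\bar\tau|\lambda_i|^2\right)<0 .$$
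\item[(ii)] For every $\vartheta\geq\tau_a(M)$, periodic sampling with period $2\vartheta$ has $\bar\tau=\vartheta$, and under it some solution does not converge to $\Pi y_0$.
\end{itemize}
\end{theorem}

\noindent\textit{Proof}: Since $\Phi_t(0)=1$ and the null eigenvalue is semi-simple, for small $r>0$
$$\Phi_t(M)-\Pi=\frac1{2\pi\im}\sum_i\oint_{|\lambda-\lambda_i|=r}\Phi_t(\lambda)(\lambda I-M)^{-1}d\lambda ,$$
where the sum runs over the distinct non-null eigenvalues. By \eqref{bound}, the upper limit in (i) is at most the maximum of $\Re\lambda+\bar\tau|\lambda|^2$ over these circles. Letting $r\to0$ proves (i).

For (ii), let $\lambda$ attain the minimum in \eqref{taua} and let $\ell$ be a corresponding left eigenvector. Then $\ell^T\Pi=0$ and
$$|1+2\vartheta\lambda|^2=1+4\vartheta\left(\Re\lambda+\vartheta|\lambda|^2\right)\geq1 .$$
For a real $y_0$ with $\ell^Ty_0\neq0$, the sequence $\ell^Ty(2k\vartheta)=(1+2\vartheta\lambda)^k\ell^Ty_0$ does not tend to zero. \hfill$\square$

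\medskip
Let $\alpha_i=|\arg\lambda_i|-\pi/2\in(0,\pi/2]$. The constant-delay margin found in \cite{zsf} is $\tau_c=\min_i\alpha_i/|\lambda_i|$, whereas $\tau_a=\min_i\sin(\alpha_i)/|\lambda_i|$. Therefore
$$\frac2\pi\,\tau_c\leq\tau_a<\tau_c .$$
Replacing a constant delay by an arbitrary order-preserving one, of which only the average is known, costs at most a factor $2/\pi$. The next result shows that the order of the data is essential.

\begin{propo}\label{pr:order}
For every convergent $M$ there are periodic delays, not order-preserving, with arbitrarily small $\bar\tau$ and for which \eqref{sys} has an unbounded solution.
\end{propo}

\noindent\textit{Proof}: Let $\lambda$ be a non-null eigenvalue. Fix $w>0$ and choose $L>0$ with $w|\lambda||1+L\lambda|>1$. Each period consists of a hold of length $L$, a delay-free interval of length $W$, and an interval of length $w$ that uses the state reached at the end of the hold. One period multiplies $\Phi_t(\lambda)$ by $(1+L\lambda)(e^{W\lambda}+w\lambda)$, and
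$$\bar\tau=\frac{L^2/2+wW+w^2/2}{L+W+w}.$$
For large $W$ the multiplier has modulus greater than one, and $\bar\tau\to w$ as $W\to\infty$. \hfill$\square$

\medskip
Theorem~\ref{th:margin} fixes the network and considers the worst delay. We now fix the delay and consider the worst network.

\begin{theorem}\label{th:degree}
Let $d\geq1$ be an integer. Consider system \eqref{sys} with $M=M(\varepsilon)$, $z(0)=\mathbf{0}$ and a given order-preserving delay.
\begin{itemize}
\item[(i)] Let $\bar\tau<1/(2d)$, and let $\mathcal{G}$ be strongly connected with in-degrees and out-degrees at most $d$. There exists $\tilde\varepsilon>0$, which depends only on $\mathcal{G}$ and $\bar\tau$, such that consensus on the average is reached exponentially for every $\varepsilon\in(0,\tilde\varepsilon]$.
\item[(ii)] Let $\bar\tau>1/(2d)$ and $Q=\limsup_{T\to\infty}\frac1T\int_0^T\tau^2<\infty$. There exists a strongly connected graph, with all in-degrees and out-degrees equal to $d$, on which for every $\varepsilon>0$ some $x(0)$ gives an unbounded solution.
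\end{itemize}
\end{theorem}

\noindent\textit{Proof}: (i) Matrix $M(0)$ is block triangular. It has a double null eigenvalue, and by \eqref{gersh} its other eigenvalues satisfy $-\Re\lambda/|\lambda|^2\geq1/(2d)$. As $\varepsilon\to0$, exactly two eigenvalues of $M(\varepsilon)$ tend to zero. One of them is null, so the other is real, and it is negative by Proposition~\ref{pr:eps}. For this eigenvalue $-\Re\lambda/|\lambda|^2=1/|\lambda|\to\infty$. By continuity of the remaining eigenvalues, $\tau_a(M(\varepsilon))>\bar\tau$ for all small $\varepsilon$, and Theorem~\ref{th:margin} applies.

(ii) Arrange $N\geq6$ groups of $d$ nodes in a cycle, and let each node receive data from all nodes of the next group. Then $\mathcal{L}_{in}=\mathcal{L}_{out}$, and this matrix has a left eigenvector $\ell$ with eigenvalue $\mu=d(1-e^{2\pi\im/N})$. We have
$$|\mu|=2d\sin\frac\pi N\leq d,\qquad \Re\frac1\mu=\frac1{2d},\qquad \chi:=\arg\frac1\mu=\frac\pi2-\frac\pi N\in\left[\frac\pi3,\frac\pi2\right).$$
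Choose $N$ so large that
\begin{equation}\label{chooseN}
|\mu|\left(\frac92Q+\frac1{d^2}\right)<2\bar\tau-\frac1d .
\end{equation}

Fix any $\varepsilon>0$. The pair $(\ell^Tx,\ell^Tz)$ obeys \eqref{sys} with the matrix
$$\begin{bmatrix}-\mu&\varepsilon\\ \mu&-\mu-\varepsilon\end{bmatrix},$$
whose eigenvalues solve $(\lambda+\mu)^2+\varepsilon\lambda=0$. Setting $\lambda=-\mu/\xi$, this becomes
$$\xi+\frac1\xi=2+\frac\varepsilon\mu,\qquad\text{or equivalently}\qquad(\xi-1)^2=\frac{\varepsilon\,\xi}{\mu}.$$
The number $2+\varepsilon/\mu$ lies in the open first quadrant. Hence there is a root with $|\xi|>1$, and its argument $\psi$ lies in $(0,\pi/2)$. Since $\xi-1$ is in the upper half-plane, the second equation gives $\arg(\xi-1)=(\psi+\chi)/2$. Thus $(\xi-1)/\mu$ has argument $(\psi+3\chi)/2\in(\pi/2,\pi)$, so that $\Re(\xi/\mu)<1/(2d)$. The corresponding eigenvalue therefore satisfies
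\begin{equation}\label{lam}
0<|\lambda|<|\mu|,\qquad 2\,\Re\lambda>-|\lambda|^2/d .
\end{equation}

We now bound $\Phi_T(\lambda)$ from below. For $s\geq0$ let $u=|\lambda|^2s(s-1/d)$. By \eqref{lam} we have $|1+s\lambda|^2\geq1+u$ and $u\geq-1/4$. For such $u$,
$$u-\ln(1+u)=\int_0^u\frac{v}{1+v}\,dv\leq|u|^{3/2}\leq|\lambda|^3\left(s^3+\frac s{d^2}\right),$$
where the last inequality follows by treating $s\geq1/d$ and $s<1/d$ separately. Also $|e^{s_0\lambda}|^2\geq e^{-s_0|\lambda|^2/d}$. Theorem~\ref{th:product} then gives
$$2\ln|\Phi_T(\lambda)|\geq|\lambda|^2\left(2H(T)-\frac Td\right)-|\lambda|^3\left(\frac92\int_0^T\tau^2+\frac T{d^2}\right).$$
By \eqref{chooseN} and \eqref{lam}, $\limsup_{T\to\infty}T^{-1}\ln|\Phi_T(\lambda)|>0$.

It remains to excite this mode with $z(0)=\mathbf{0}$. A left eigenvector $[p\ q]$ of the $2\times2$ matrix satisfies $\mu(q-p)=\lambda p$, so $p\neq0$. For a real $x(0)$ with $\ell^Tx(0)\neq0$, the quantity
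$$p\,\ell^Tx(t)+q\,\ell^Tz(t)=\Phi_t(\lambda)\,p\,\ell^Tx(0)$$
is unbounded. \hfill$\square$

\medskip
The assumption $Q<\infty$ cannot simply be dropped. Suppose that the delay is zero except for a hold of length $ck$ starting at time $k^3$, for all large $k$. Then $\bar\tau=c^2/6$ is as large as we wish. However, the holds occupy a time $O(t^{2/3})$ in $[0,t]$, so $|\Phi_t(\lambda)|\leq\exp(t\,\Re\lambda+O(t^{2/3}))$ locally uniformly in $\lambda$. Every convergent matrix tolerates this delay.

\section{Convergence speed}\label{sec:speed}

The product formula also limits the benefits of a delay. If $\Re\lambda\geq0$, every factor of $\Phi_t(\lambda)$ has modulus at least one. Hence no order-preserving delay can make a mode decay if it does not decay without delay. In particular, no such delay can stabilize a value of $\varepsilon$ for which $M(\varepsilon)$ is unstable.

For a convergent $M$ with non-null eigenvalues $\lambda_i$, define the rate
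$$\rho(\tau)=-\limsup_{t\to\infty}\frac1t\ln\|\Phi_t(M)-\Pi\| .$$
Its delay-free value is $\rho_0=\min_i(-\Re\lambda_i)$. Let
$$f_i(s)=-\frac1s\ln|1+s\lambda_i|\quad(s>0),\qquad f_i(0)=-\Re\lambda_i .$$
These functions are continuous at zero and take values in $[-|\lambda_i|,+\infty]$. The criterion in part (ii) below is that of \cite{moradian} for constant delays. The point is that time variation does not change it.

\begin{theorem}\label{th:speed}
Let $M$ be convergent.
\begin{itemize}
\item[(i)] The supremum of $\rho(\tau)$ over all order-preserving delays is
$$\rho^*=\sup_m\ \min_i\int f_i\,dm ,$$
where $m$ ranges over the finitely supported probability measures on $[0,\infty)$. It is approached by periodic sequences of holds and delay-free intervals.
\item[(ii)] We have $\rho^*>\rho_0$ if and only if $|\Im\lambda_i|<|\Re\lambda_i|$ for every eigenvalue with $\Re\lambda_i=-\rho_0$.
\end{itemize}
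\end{theorem}

\noindent\textit{Proof}: (i) Take the numbers $s_k$ of Theorem~\ref{th:product}. Let $m_T$ put mass $s_0/T$ at zero and mass $s_k/T$ at $s_k$ for each $k\geq1$. Then $-T^{-1}\ln|\Phi_T(\lambda_i)|=\int f_i\,dm_T$. Since $s_k\to0$, we can move all but finitely many atoms to zero with an arbitrarily small effect on these integrals. Therefore
$$\|\Phi_T(M)-\Pi\|\geq\max_i|\Phi_T(\lambda_i)|\geq e^{-\rho^*T},$$
and $\rho(\tau)\leq\rho^*$.

Conversely, let $m$ put mass $m_0$ at zero and masses $m_l>0$ at finitely many points $\sigma_l>0$. Build one period from a delay-free interval of length $Nm_0$ and, for each $l$, from $\lceil Nm_l/\sigma_l\rceil$ holds of length $\sigma_l$. If $P$ is its duration, the rate is $-P^{-1}$ times the logarithm of the spectral radius of $\Phi_P(M)-\Pi$. This tends to $\min_i\int f_i\,dm$ as $N\to\infty$.

(ii) We have $f_i(s)=-\Re\lambda_i+\frac s2\Re(\lambda_i^2)+O(s^2)$. If the condition holds, then $\min_if_i(s)>\rho_0$ for small $s>0$. If it fails, some eigenvalue has $\Re\lambda_i=-\rho_0$ and $|\lambda_i|^2\geq2\rho_0^2$. Then
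$$|1+s\lambda_i|^2\geq1-2\rho_0s+2\rho_0^2s^2\geq e^{-2\rho_0s},$$
so $f_i\leq\rho_0$ everywhere and $\rho^*\leq\rho_0$. \hfill$\square$

\medskip
If the spectrum is real and exactly known, then $\rho^*=\infty$, because a hold of length $-1/\lambda_i$ cancels a mode. The next result gives the optimum when the non-null eigenvalues are only known to lie in $[-b,-a]$. The schedule that approaches it is the classical Chebyshev choice of steps \cite{young}. Here the cost is elapsed time rather than the number of steps, and the competitors are all order-preserving delays.

\begin{theorem}\label{th:interval}
Let $0<a<b$ and
$$\gamma=\ln\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad \rho_{ab}=\gamma\sqrt{ab}.$$
For every order-preserving delay and every $T>0$,
\begin{equation}\label{lower}
\max_{\mu\in[a,b]}|\Phi_T(-\mu)|\geq e^{-\rho_{ab}T}.
\end{equation}
For every $\rho<\rho_{ab}$ there is a periodic sequence of holds for which this maximum is $O(e^{-\rho T})$.
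\end{theorem}

\noindent\textit{Proof}: We construct a probability measure $\nu$ on $[a,b]$ such that
\begin{equation}\label{dual}
U(s):=\int\ln|1-s\mu|\,d\nu(\mu)\geq-\rho_{ab}\,s\qquad\text{for all }s>0 .
\end{equation}
Letting $s\to0$ then gives $\int\mu\,d\nu\leq\rho_{ab}$. Integrating the logarithm of \eqref{product} yields $\int\ln|\Phi_T(-\mu)|\,d\nu\geq-\rho_{ab}T$, which implies \eqref{lower}.

Let $r=e^{-\gamma}$ and $c=(b-a)/4$, so that $(a+b)/2=c(r+1/r)$ and $\sqrt{ab}=c(1/r-r)$. Let $\nu$ be the image, under the map $\mu=c(r+1/r-2\cos\varphi)$, of the measure $p(\varphi)\,d\varphi/(2\pi)$ on $[0,2\pi)$, where
$$p(\varphi)=\sum_{k\in\mathbb{Z}}(1+|k|\gamma)\,r^{|k|}e^{\im k\varphi}
=\frac{\sinh\gamma\,(\cosh\gamma-\cos\varphi)-\gamma\,(1-\cosh\gamma\cos\varphi)}{(\cosh\gamma-\cos\varphi)^2}.$$
The numerator is affine in $\cos\varphi$. At $\cos\varphi=\pm1$ it equals $(\cosh\gamma\mp1)(\sinh\gamma\pm\gamma)>0$. Hence $\nu$ is a probability measure.

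Write
$$\frac1s=c\left(r+\frac1r-\zeta-\frac1\zeta\right)=\frac{c\,(\zeta-r)(1-r\zeta)}{r\zeta},$$
where $\zeta\in(r,1)$ if $1/s<a$, $|\zeta|=1$ if $1/s\in[a,b]$, and $\zeta\in(-1,0)$ if $1/s>b$. Then
$$|1-s\mu|=\frac{r\,|1-\zeta e^{\im\varphi}|\,|1-\zeta e^{-\im\varphi}|}{|\zeta-r|\,|1-r\zeta|}.$$
The Fourier series of the logarithm, which converges in $L^2$ for $|\zeta|\leq1$, gives
$$\frac1{2\pi}\int_0^{2\pi}\ln|1-\zeta e^{\pm\im\varphi}|\,p(\varphi)\,d\varphi=\ln|1-r\zeta|-\gamma\,\Re\frac{r\zeta}{1-r\zeta}.$$
With $B=(\zeta-r)/(1-r\zeta)$ we obtain
$$U(s)=-\ln|B|-\gamma\,\Re\frac{1+r\zeta}{1-r\zeta},\qquad \rho_{ab}\,s=\frac{\gamma(1-r^2)\zeta}{(\zeta-r)(1-r\zeta)},$$
and therefore
$$U(s)+\rho_{ab}\,s=-\ln|B|+\frac{\gamma}{2\sinh\gamma}\,\Re\left(\frac1B-B\right).$$
If $|\zeta|=1$, then $|B|=1$ and this expression vanishes. If $\zeta\in(r,1)$, then $B\in(0,1)$ and it is positive. If $\zeta\in(-1,0)$, then $B=-e^{-v}$ with $0<v<\gamma$, and it equals $v-\gamma\sinh v/\sinh\gamma\geq0$. This proves \eqref{dual}.

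For the last claim, let $C_N$ be the Chebyshev polynomial of degree $N$, and let $\mu_1,\ldots,\mu_N$ be the zeros of
$$q(\mu)=C_N\!\left(\frac{a+b-2\mu}{b-a}\right)\Big/\cosh(N\gamma).$$
Since $q(0)=1$, holds of lengths $1/\mu_1,\ldots,1/\mu_N$ multiply the mode $-\mu$ by $q(\mu)$. On $[a,b]$ we have $|q|\leq1/\cosh(N\gamma)$. The total length of the holds is $-q'(0)=N\tanh(N\gamma)/\sqrt{ab}$. Repeating them gives the rate $\sqrt{ab}\,\ln\cosh(N\gamma)/(N\tanh(N\gamma))$, which tends to $\rho_{ab}$. \hfill$\square$

\medskip
As $b/a\to\infty$ we have $\rho_{ab}/a\to2$. In the limit of a wide real spectrum, the best order-preserving delay doubles the guaranteed rate.

\section{Numerical examples}\label{sec:example}

The examples of this section are computed in closed form.

Consider first the constant delay $1$ and the horizon $T=2$. Then $H(2)=3/2$ and
$$\Phi_2(\lambda)=1+2\lambda+\frac{\lambda^2}2=(1+s_1\lambda)(1+s_2\lambda),\qquad s_{1,2}=1\pm\frac1{\sqrt2}.$$
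As stated in Theorem~\ref{th:product}, $s_1+s_2=2$ and $s_1^2+s_2^2=3$.

Now suppose that the agents sample their data every $h$ time units. Each round is lost by the whole network with probability $p\in(0,1)$, independently of the other rounds. Otherwise it is delivered after a latency $l$. The delay is order-preserving and almost surely unbounded. By the strong law of large numbers, almost surely $Q<\infty$ and
$$\bar\tau=l+\frac{h\,(1+p)}{2\,(1-p)}.$$
Theorem~\ref{th:degree} shows that the protocol can be tuned to reach consensus on the average almost surely, on every strongly connected graph with degrees at most $d$, if
$$2l+h\,\frac{1+p}{1-p}<\frac1d .$$
If the reverse strict inequality holds, it almost surely fails on some such graph for every $\varepsilon>0$. The six-agent network of \cite{zsf} has $d=3$. With $h=l=0.05$ and $\varepsilon$ small enough, it tolerates any loss probability $p<11/17$.

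Finally, consider the standard protocol on a directed ring with $n\geq4$ nodes. All non-null eigenvalues of $-\mathcal{L}_{in}$ lie on the circle $|\lambda+1|=1$, so $\tau_a=1/2$ exactly. The rightmost ones have $|\Im\lambda|\geq|\Re\lambda|$, so by Theorem~\ref{th:speed} no order-preserving delay improves the rate. In contrast, for real spectra in $[-100,-1]$, Theorem~\ref{th:interval} shows that the guaranteed rate can be raised from $1$ to any value below $10\ln(11/9)\approx2.007$, and not above this number.

\section{Conclusions}\label{sec:concl}

Over any finite horizon, a common order-preserving delay acts on a linear consensus protocol with constant initial history as a sample-and-hold schedule with the same cumulated delay. This yields the exact margin on the average delay for every convergent matrix and the best achievable convergence rates. For delays with finite mean square it also yields the threshold $1/(2d)$ over strongly connected graphs with degrees at most $d$. In this setting, minimizing the average age of information is the same as maximizing the gain that can be guaranteed from a degree bound alone.

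The proofs use the fact that all factors in \eqref{product} are functions of one matrix. They do not cover link-dependent delays, switching graphs or nonlinear couplings. It would be interesting to know whether \eqref{bound} has a sharp counterpart in those cases.

\end{document}
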